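\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rel}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sur}{sur}

\begin{document}

\title[Reliability optimization for general graphs]{Near-exact reliability optimization for general graphs in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Selecting the links of a network so as to maximize its all-terminal reliability is a classical design problem. Compact exact models exist for series-parallel graphs, whereas general graphs have been treated with heuristics or with methods that may need exponential time.

We give a randomized polynomial-time algorithm for all graphs and all independent failure probabilities. For a graph with $n$ nodes and $d$ linear side constraints, it finds a design of reliability at least $(\Rel^*)^{1+\eps}$, where $\Rel^*$ is the optimum. In particular, its probability of failure is at most $1+\eps$ times the optimal one. The design differs from a solution of the side constraints in only $O(n\log(n/\eps)+d)$ edges, however large the budget is. For a budget of $k$ edges, $(\sqrt{k+1}+\sqrt n)^2$ edges also suffice. An excess of $\Omega(n)$ edges is unavoidable unless $\mathrm{NP}=\mathrm{RP}$, so the result is optimal up to the logarithm, which disappears when failure probabilities are polynomially small. The algorithm rounds a convex relaxation, and its analysis rests on a linear bound for the rank of near-minimum cuts.
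\end{abstract}

\maketitle

\section{Introduction}\label{intro}
A network planner is given a graph $G=(V,E)$ of candidate links, each of which fails independently with a known probability, and can afford only some of them. The \emph{all-terminal reliability} of a selection is the probability that its operational links connect all $n$ nodes. Finding the most reliable selection is one of the oldest problems in network design; see \cite{Brown} for a review of the area.

Evaluating a single selection is already $\#$P-hard \cite{ProvanBall}, although linear time suffices for series-parallel graphs \cite{SW}. Approximate evaluation, on the other hand, is well understood. Karger \cite{Karger} gave a fully polynomial randomized approximation scheme for the probability of disconnection, and Guo and Jerrum \cite{GJ} and Anari et al.\ \cite{ALOV} gave such schemes for the reliability itself.

Much less is known about optimization. The usual tools are meta-heuristics \cite{Dengiz}, which carry no guarantee, and integer programs built on sampled scenarios \cite{SL}. Barrera, Moreno, Mu\~noz and Romero \cite{BMMR}, whose work is the starting point of this paper, maximize reliability under arbitrary linear side constraints and nonidentical failure probabilities. They encode the series-parallel reductions in an exact nonconvex model and relax each reduction by its concave envelope. Their experiments show that this relaxation can be weak unless it is refined by branching, and they name more general graphs and $K$-terminal reliability as the next steps. This raises the question of whether \emph{every} graph has a tractable convex relaxation that is provably close to the discrete problem.

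Guarantees are known for some neighboring problems. When a common failure probability tends to $0$, reliability is governed by edge connectivity, and a smallest $\ell$-edge-connected subgraph can be approximated within $O(n)$ edges by uncrossing \cite{GGTW,Jain}. When it tends to $1$, reliability is governed by the number of spanning trees, for which the methods of experimental design apply \cite{MSTX}. Neither limit describes the reliability at given probabilities. Chechik et al.\ \cite{CEPP} construct a subgraph with $O(n\log n)$ edges that retains a fraction $1-n^{-\Omega(1)}$ of the reliability of $G$. A statement of that kind needs failure probabilities bounded away from $1$. It also gives no relative bound on the probability of failure, which is the quantity that distinguishes one good design from another.

We answer the question affirmatively, in the model of \cite{BMMR} and for all graphs. In polynomial time, one can attain the optimal value of $-\log(\text{reliability})$ up to a factor $1+\eps$ while departing from $d$ side constraints in $O(n\log(n/\eps)+d)$ edges (Theorem~\ref{thm:main}). For a budget of $k$ edges, the excess is also at most $n+1+2\sqrt{n(k+1)}$, and it is $O(n\sqrt{\log(n/\eps)})$ if no link fails with probability above $1/2$ (Theorem~\ref{thm:card}). Thus, the number of links needed to reach a prescribed reliability is approximated within a constant factor, and this factor tends to $1$ as the average degree of the design grows. To our knowledge, no additive guarantee of this kind was known. We also show that an excess of order $n$ is necessary, and that no analogous theorem holds for two terminals under standard complexity assumptions.

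Several ingredients come from earlier work. The convexity of our relaxation is a limiting case of a theorem of Kova\v{c}evi\'c \cite{Kov}, which rests on Lorentzian polynomials \cite{BH}. The comparison of networks through logarithmic edge weights goes back to Lomonosov and Polesskii \cite{LP}. Our last rounding step is a version of the one-sided spectral rounding of Lau and Zhou \cite{LZ}. Together, these ideas lead to an excess of order $\sqrt{nk}$. Removing the dependence on the budget takes two further tools. The first is a bound on the rank of near-minimum cuts, which cannot be uncrossed in the usual way. Its closest relatives are the structural results of \cite{KKO,KOY}; our proof is direct and does not use the polygon representation of these cuts. The second is a rounding procedure for unreliable links that is guided by the Hessian of the objective.

The paper proceeds as follows. Section~\ref{sec:concepts} collects the properties of reliability that we need. Section~\ref{sec:main} contains the main results: they are stated in Subsection~\ref{sec:model}, proved in Subsections~\ref{sec:relax}--\ref{sec:integer}, and complemented by lower bounds in Subsection~\ref{sec:hard}. Section~\ref{sec:conclusions} discusses what remains open.

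\section{Definitions and reliability comparisons}\label{sec:concepts}
Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and $m$ edges. Parallel edges are allowed and loops are not. Edge $e$ fails with a rational probability $q_e\in(0,1)$, independently of the others. Logarithms are natural, and we set
\[
w_e=\log(1/q_e),\qquad w_{\min}=\min_e w_e,\qquad B=2m+\max_e w_e .
\]
Note that $B$ is bounded by a polynomial in the input length.

For weights $t\in\mathbb{R}^E_{\ge0}$, let $R(t)$ be the probability that the operational edges connect $V$ when each $e$ fails with probability $\exp(-t_e)$. Parallel edges act as a single edge whose weight is their sum. Writing $wy$ for the coordinatewise product, define
\[
f(y)=-\log R(wy)\in(0,\infty],\qquad y\in\mathbb{R}^E_{\ge0}.
\]
This function is nonincreasing, and the reliability of a design $F\subseteq E$ is $\Rel(F)=\exp(-f(\one_F))$. The model of \cite{BMMR} lets a fractional $y_e$ multiply the probability that $e$ operates. Letting it multiply $w_e$ changes nothing at integer points, but it makes the objective convex.

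\begin{lemma}\label{lem:convex}
The function $f$ is convex.
\end{lemma}
\begin{proof}
We follow \cite[Theorem 5.1]{Kov} and pass to a limit. Add a dummy element $0$ to $E$. For $N\ge n$, let $\mathcal{J}$ consist of the vectors $\alpha\in\mathbb{Z}_{\ge0}^{E\cup\{0\}}$ with sum $N$ whose support contains a spanning tree. This set is the Minkowski sum of the set of spanning trees and a discrete simplex, so it is M-convex. For an M-convex set $\mathcal J$, the polynomial $N!\sum_{\alpha\in\mathcal J}z^\alpha/\alpha!$ is log-concave on the nonnegative orthant \cite[Theorems 3.10 and 2.30]{BH}.

Substitute $z_e=t_e/N$ and $z_0=1-\sum_e t_e/N$. The result is log-concave on $\{t\ge0:\sum_e t_e\le N\}$, and it is the probability that $N$ independent draws from $z$ connect $V$. As $N\to\infty$, the multiplicities of the edges converge to independent Poisson variables with means $t_e$. Hence $R$ is a pointwise limit of log-concave functions.
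\end{proof}

Fix a node $o$. A \emph{cut} is a nonempty set $S\subseteq V\setminus\{o\}$. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $c_t(S)=\sum_{e\in\delta(S)}t_e$ for the weight of $S$. For $I\subseteq E$, let $R_I(t)$ be the reliability when the edges of $I$ are made perfect. Since $R$ is affine in $\exp(-t_e)$,
\begin{equation}\label{eq:der}
\frac{\partial R}{\partial t_e}=R_{\{e\}}-R,\qquad
\frac{\partial^2R}{\partial t_e^2}=-\frac{\partial R}{\partial t_e}.
\end{equation}
The next lemma takes the place of the series-parallel reductions. It describes changes of the weights that do not harm the reliability, in any graph.

\begin{lemma}\label{lem:cuts}
For all $t,t'\in\mathbb{R}^E_{\ge0}$,
\[
R(t)-R(t')\le\sum_{S:\ c_{t'}(S)<c_t(S)}\exp(-c_{t'}(S)).
\]
In particular, $R(t')\ge R(t)$ if no cut is lighter under $t'$ than under $t$.
\end{lemma}
\begin{proof}
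Let $\pi_t(S)\le\exp(-c_t(S))$ be the probability that the operational graph has exactly the two components $S$ and $V\setminus S$. The difference $R_{\{e\}}-R$ is the probability that this graph is disconnected and becomes connected when $e$ is added. It therefore equals $\sum_{S:\,e\in\delta(S)}\pi_t(S)$. With $t_\theta=t'+\theta(t-t')$, equation~\eqref{eq:der} gives
\[
R(t)-R(t')=\sum_S\int_0^1\pi_{t_\theta}(S)\,\bigl(c_t(S)-c_{t'}(S)\bigr)\,d\theta .
\]
Only cuts with $c_{t'}(S)<c_t(S)$ give positive terms, and such a term is at most $\exp(-c_{t'}(S))-\exp(-c_t(S))$.
\end{proof}

If all cuts have weight at least $\lambda>0$, then at most $n^{2s/\lambda}$ cuts have weight at most $s$ \cite[Theorem 2.6]{Karger}. When $\lambda\ge4\log n$, it follows for every $a\ge\lambda$ that
\begin{equation}\label{eq:tail}
\sum_{S:\ c_t(S)\ge a}\exp(-c_t(S))\le\int_a^\infty n^{2s/\lambda}\exp(-s)\,ds\le 2n^{2a/\lambda}\exp(-a).
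\end{equation}

The value of $f$ may be exponentially small, so we need to bound its derivatives relative to $f$ itself.

\begin{lemma}\label{lem:smooth}
Suppose that $f(y)<\infty$, and let $g_e=-\partial f(y)/\partial y_e$.
\begin{enumerate}
\item[(a)] We have $g_e>0$, $\ \partial^2f(y)/\partial y_e^2=g_e(w_e+g_e)$ and $\sum_e y_eg_e\le n-1$.
\item[(b)] Every partial derivative of $f$ of order $j\in\{1,2,3\}$, taken in coordinates with $y_e\ge1/(2m)$, has absolute value $O(B^jf(y))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t=wy$, so that $g_e=w_e(R_{\{e\}}-R)/R$. The support of $t$ contains a spanning tree, and hence a spanning forest with two components that separates the ends of $e$. Thus $g_e>0$. The second derivative follows from \eqref{eq:der}. Next, $y_eg_e\le(\exp(t_e)-1)(R_{\{e\}}-R)/R$. The right side is the probability that $e$ is an operational bridge, given that the operational graph is connected. A graph has at most $n-1$ bridges, which proves (a).

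For (b), differentiate $R(wy)$ in the coordinates $e_1,\dots,e_j$, and let $J=\{e_1,\dots,e_j\}$. By \eqref{eq:der}, the result is $\pm w_{e_1}\cdots w_{e_j}\sum_{I\subseteq J}(-1)^{|I|}R_I$. The alternating sum has absolute value at most $4(R_J-R)$. Moreover,
\[
\frac{R_J}{R}\le\prod_{e\in J}\frac1{1-\exp(-t_e)}\le\prod_{e\in J}\Bigl(1+\frac1{t_e}\Bigr)
\qquad\text{and}\qquad
\frac{R_J-R}{R}\le\exp(f)-1 .
\]
Since $w_e(1+1/t_e)\le B$, the derivative divided by $R$ is at most $8B^j\min\{1,f\}$ in absolute value. The derivatives of $-\log R$ are polynomials without constant term in these ratios, and (b) follows.
\end{proof}

Both $R(t)$ and $1-R(t)$ can be estimated with relative error $\zeta$ in randomized time polynomial in $1/\zeta$ and the input length. For $1-R$ this is \cite[Theorem 3.1]{Karger}. For $R$, see \cite{GJ,ALOV}. Arbitrary probabilities are covered by the sampling algorithm of \cite{ALOV} for weighted matroid bases, since $R$ is a weighted count of the bases of the truncations of the cographic matroid. Combining the two estimates gives $f(y)$ with relative error $\zeta$. By forward differences and Lemma~\ref{lem:smooth}(b), we then obtain the first and second derivatives of $f$, in coordinates with $y_e\ge1/m$, with additive error $\zeta f(y)$. These estimates are our only use of randomness. By taking medians, we may assume that all of them are correct with probability at least $1-2^{-n}$.

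Lemma~\ref{lem:smooth}(b), applied with $t$ in place of $w$, also shows that changing weights $t_e\le B$ by a small relative amount $\zeta$ changes $-\log R(t)$ by a relative amount $O(\zeta Bm)$. Hence logarithms and exponentials may be computed to polynomially many bits. In particular, we round the $w_e$ down and treat them as rational numbers.

\section{Optimizing the reliability of a general graph}\label{sec:main}
\subsection{A convex optimization model for a general graph}\label{sec:model}
Let $Ax\le b$ be a system of $d$ rational side constraints, such as budgets or degree bounds, and let $P=\{x\in[0,1]^E:Ax\le b\}$. The optimal reliability is
\[
\Rel^*=\max\{\Rel(F):\one_F\in P\},
\]
and we assume that $\Rel^*>0$. By Lemma~\ref{lem:convex}, the design problem is the convex integer program of minimizing $f$ over $P\cap\{0,1\}^E$. Its continuous relaxation has value
\[
f^*=\min_{x\in P}f(x)\le-\log\Rel^* .
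\]
Our main results are obtained by rounding this relaxation.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/2$. There is a randomized algorithm, running in time polynomial in the input length and $1/\eps$, that with probability at least $1-2^{-n}$ returns a set $F\subseteq E$ and a point $x\in P$ such that
\begin{equation}\label{eq:guarantee}
\Rel(F)\ge(\Rel^*)^{1+\eps},
\end{equation}
and the number of coordinates in which $\one_F$ and $x$ differ is
\[
O\Bigl(n+d+\frac{n\log(n/\eps)}{1+w_{\min}}\Bigr).
\]
If $A\ge0$, deleting that many edges from $F$ leaves a feasible design.
\end{theorem}

By Bernoulli's inequality, \eqref{eq:guarantee} implies $1-\Rel(F)\le(1+\eps)(1-\Rel^*)$. For the cardinality constraint used in the experiments of \cite{BMMR}, we obtain two further bounds.

\begin{theorem}\label{thm:card}
Suppose that the only side constraint is $\sum_ex_e\le k$. With the same running time and probability, one can find a set $F$ that satisfies \eqref{eq:guarantee} and
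\[
|F|\le\min\Bigl\{\bigl(\sqrt{k+1}+\sqrt n\bigr)^2,\ \ k+O\Bigl(n+n\sqrt{\log(n/\eps)/w_{\min}}\Bigr)\Bigr\}.
\]
\end{theorem}

\begin{remark}
Suppose that a target reliability $\rho$ is given, and let $k$ be the least number of edges that attains it. Run both algorithms for every budget with accuracy $\eps/4$, and estimate $f$ at each output with relative error $\eps/8$. Keep the smallest output whose estimate is at most $(1+\eps/2)\log(1/\rho)$. It has reliability at least $\rho^{1+\eps}$ and, since $n\le k+1$, at most $\min\{4(k+1),\,k+O(n\log(n/\eps))\}$ edges.
\end{remark}

We track the side constraints through the \emph{surplus} of a point $y\in[0,1]^E$,
\[
\sur(y)=\min\{\|y-x\|_1:\ x\in P,\ x\le y\}.
\]
All points considered below have finite surplus and finite $f$. Adding a vector $u\ge0$ to $y$ raises the surplus by at most $\|u\|_1$.

There are also many directions that do not raise it. Take a minimizer $x$, put $\theta_e=x_e/y_e$ (with $\theta_e=0$ if $y_e=0$), and define
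\[
T(y)=\Bigl\{v\in\mathbb{R}^E:\ A(\theta v)=0,\ \sum_e(1-\theta_e)v_e=0\Bigr\}.
\]
This subspace is given by $d+1$ equations. If $v\in T(y)$ and $y+v\in[0,1]^E$, then the point $\theta(y+v)\in P$ shows that $\sur(y+v)\le\sur(y)$.

\subsection{Solving the relaxation}\label{sec:relax}
Although $f$ is only known through estimates, the relaxation can be solved by the Frank--Wolfe method.

\begin{lemma}\label{lem:relax}
In polynomial time one can find $y\in[0,1]^E$ with $\sur(y)\le1$ and $f(y)\le(1+\eps)f^*$.
\end{lemma}
\begin{proof}
For $x\in[0,1]^E$, let $\bar x=(1-1/m)x+\one/m$ and $h(x)=f(\bar x)$. Then $\bar x\ge x$ and $\|\bar x-x\|_1\le1$, so it suffices to minimize the convex function $h$ over $P$ within a factor $1+\eps$. By Lemma~\ref{lem:smooth}(b), the first and second partial derivatives of $\log h$ are $O(B)$ and $O(B^2)$ on the cube.

At a point $x\in P$, compute an estimate $\hat a$ of $\nabla\log h(x)$ with error at most $\eps/(8m)$ in each coordinate. Let $z$ be a vertex of $P$ that minimizes $\langle\hat a,z\rangle$. If $\langle\hat a,z-x\rangle\ge-\eps/4$, then convexity gives $\min_Ph\ge(1-3\eps/8)h(x)$, and we return $\bar x$. Otherwise, $\langle\nabla\log h(x),z-x\rangle\le-\eps/8$. Moving a fraction $\Theta(\eps/(Bm)^2)$ of the way to $z$ then lowers $\log h$ by $\Omega(\eps^2/(Bm)^2)$. As $\log h$ varies by $O(Bm)$ over the cube, the number of iterations is polynomial.
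\end{proof}

\subsection{The rank of near-minimum cuts}\label{sec:rank}
The point given by Lemma~\ref{lem:relax} may be fractional on every edge. We will move it to a vertex of a polytope defined by cut constraints. For \emph{minimum} cuts, uncrossing shows that the tight constraints have rank $O(n)$. Reliability, however, also depends on cuts whose weight exceeds the minimum by about $\log n$, and these can have rank $\Omega(n^2)$. An example is a heavy cycle with all chords present at a tiny weight. We show that such a large rank is always due to edges of small total weight.

\begin{lemma}\label{lem:rank}
Let $\lambda,\Delta>0$, and suppose that $c_t(S)\ge\lambda$ for every cut $S$. Let $\mathcal F$ be the family of cuts of weight at most $\lambda+\Delta$, and let $\chi_e\in\{0,1\}^{\mathcal F}$ indicate the members $S$ with $e\in\delta(S)$. If the vectors $(\chi_e)_{e\in Q}$ are linearly independent, then
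\[
\sum_{e\in Q}\min\{t_e,\Delta\}\le25\Delta(n-1).
\]
\end{lemma}
\begin{proof}
Write $c=c_t$, and call $\min\{t_e,\Delta\}$ the \emph{truncated weight} of $e$. Let $\phi_u\in\{0,1\}^{\mathcal F}$ indicate the members containing the node $u$. The \emph{type} of $e=uv$ is the vector $\omega_e$ that indicates the members containing both $u$ and $v$. Then $\chi_e=\phi_u+\phi_v-2\omega_e$ and $\phi_o=0$. By linear independence, at least $|Q|-(n-1)$ types occur in $Q$. Let $Q'\subseteq Q$ contain one edge of each of these types, so that $Q\setminus Q'$ has truncated weight at most $\Delta(n-1)$.

We claim that every $X\subseteq V$ with $|X|\ge2$ can be split into two nonempty parts so that the edges of $Q'$ between the parts have truncated weight at most $24\Delta$. Splitting $V$ recursively into single nodes takes $n-1$ splits, so the claim implies the lemma.

Say that $S\in\mathcal F$ \emph{splits} $X$ if $\emptyset\ne S\cap X\ne X$. If no member splits $X$, then all edges inside $X$ have the same type. At most one of them is in $Q'$, and any split will do. Otherwise, let $S$ be an inclusion-maximal member that splits $X$, and let $C\subseteq\delta(S)$ be the set of edges of $Q'$ between $X\cap S$ and $X\setminus S$. If $\lambda\le17\Delta$, then $C$ has weight at most $18\Delta$. So assume that $\lambda>17\Delta$.

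A member $U\in\mathcal F$ that is contained in $S$ or disjoint from $S$ contains no edge of $C$. A member $U\supsetneq S$ contains $X$ by maximality, and thus contains every edge of $C$. Hence the types in $C$ differ only at the members $U$ that \emph{cross} $S$, meaning that $U\cap S$, $U\setminus S$ and $S\setminus U$ are nonempty. Consider the families
\[
\mathcal I=\{U\cap S:\ U\in\mathcal F\text{ crosses }S\},\qquad
\mathcal O=\{U\setminus S:\ U\in\mathcal F\text{ crosses }S\}.
\]
For a node set $Z$ on one side of $S$, let $\mu(Z)$ be the weight of the edges of $\delta(S)$ with an end in $Z$. On each side, $\mu$ is additive and has total mass $c(S)\le\lambda+\Delta$.

Let $U\in\mathcal F$ cross $S$, and let $Z$ be $U\cap S$ or $U\setminus S$. Both $c(U\cap S)+c(U\cup S)$ and $c(U\setminus S)+c(S\setminus U)$ are at most $c(U)+c(S)$, so $c(Z)\le\lambda+2\Delta$. The edges between $U\cap S$ and $U\setminus S$ are counted in $\mu(Z)$, and their weight is $\frac12(c(U\cap S)+c(U\setminus S)-c(U))$. Furthermore, $S\triangle Z$ is a cut, so $\lambda\le c(S\triangle Z)=c(S)+c(Z)-2\mu(Z)$. These two facts give
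\begin{equation}\label{eq:half}
\frac{\lambda-\Delta}2\le\mu(Z)\le\frac{\lambda+3\Delta}2\qquad\text{for all }Z\in\mathcal I\cup\mathcal O.
\end{equation}

Now let $Z,Z'$ be incomparable sets, both in $\mathcal I$ or both in $\mathcal O$. Every edge counted in $\mu(Z\cap Z')$ joins $Z\cap Z'$ to $V\setminus(Z\cup Z')$. Therefore,
\[
2\mu(Z\cap Z')\le c(Z)+c(Z')-c(Z\setminus Z')-c(Z'\setminus Z)\le4\Delta .
\]
The union of three pairwise incomparable sets of one family would thus have mass at least $\frac32(\lambda-\Delta)-6\Delta>\lambda+\Delta$, which is impossible. By Dilworth's theorem, each of $\mathcal I$ and $\mathcal O$ is a union of at most two chains.

For each of these chains, with smallest set $Z_0$ and largest set $Z_1$, discard from $C$ the edges with an end in $Z_1\setminus Z_0$. By \eqref{eq:half}, this removes weight at most $2\Delta$ per chain, and at most $8\Delta$ in total. A remaining edge meets either every set of a given chain or none of them. An edge of $C$ lies inside a crossing member $U$ exactly when it meets both $U\cap S$ and $U\setminus S$. So the type of a remaining edge is determined by at most four bits. The types in $Q'$ are distinct, so at most $16$ edges remain. The truncated weight of $C$ is therefore at most $8\Delta+16\Delta$, as claimed.
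\end{proof}

\subsection{Reducing the fractional weight}\label{sec:vertex}
From now on, let $\Delta=\lceil\log(4n^4/\eps)\rceil$. We combine Lemmas~\ref{lem:cuts} and~\ref{lem:rank} to find a point whose fractional part is small, independently of the budget.

\begin{lemma}\label{lem:vertex}
Given $y\in[0,1]^E$, one can find in polynomial time $y'\in[0,1]^E$ with $\sur(y')\le\sur(y)$ and $f(y')\le(1+2\eps)f(y)$, and a partition $Q_1\cup Q_2$ of its fractional coordinates, such that
\[
|Q_1|\le27n+d+1,\qquad |Q_2|\le n^2,\qquad\sum_{e\in Q_2}w_ey'_e\le27n\Delta .
\]
\end{lemma}
\begin{proof}
Write $t=wy$ and $t'=wy'$, and let $\lambda$ be the minimum cut weight under $t$. We choose $y'$ as a vertex of the polytope defined by $y'\in[0,1]^E$, $y'-y\in T(y)$ and the following \emph{cut constraints}, all of which hold at $y$.

\emph{Case 1: $\lambda\ge\Delta$.} Require $c_{t'}(S)\ge\min\{c_t(S),\lambda+\Delta\}$ for every cut $S$.

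\emph{Case 2: $\lambda<\Delta$.} Starting from $V$, split a part whenever its induced subgraph has a cut of $t$-weight less than $2\Delta$. The edges between the final parts $V_1,\dots,V_r$ have total weight at most $2\Delta n$. Require that the total weight between each pair of parts is the same under $t'$ as under $t$, and that every cut of every $G[V_i]$ has $t'$-weight at least $2\Delta$.

In Case 2, the constraints are separated by minimum cut computations. In Case 1, we first test whether all cuts have $t'$-weight at least $\lambda$. If so, we list the at most $n^4$ cuts of $t'$-weight at most $2\lambda$ \cite{VY} and test each of them. Hence a vertex can be computed in polynomial time \cite{GLS}.

We next show that
\begin{equation}\label{eq:loss}
R(t')\ge\bigl(1-\eps\exp(-\lambda)\bigr)R(t).
\end{equation}
In Case 1, a cut that has become lighter still has $t'$-weight at least $\lambda+\Delta$. Lemma~\ref{lem:cuts} and \eqref{eq:tail} give $R(t)-R(t')\le2n^4\exp(-\lambda-\Delta)\le\frac\eps2\exp(-\lambda)$. The union bound and \eqref{eq:tail} give $R(t)\ge1-2n^2\exp(-\lambda)\ge1/2$, and \eqref{eq:loss} follows. In Case 2, \eqref{eq:tail} shows that some $G[V_i]$ is disconnected under $t'$ with probability at most $2n^2\exp(-2\Delta)\le\eps\exp(-\lambda)$. The graph obtained by contracting the parts has the same reliability under $t$ and $t'$, and this reliability is at least $R(t)$. Its edges are independent of those inside the parts, which gives \eqref{eq:loss} again. Since $f(y)\ge1-R(t)\ge\exp(-\lambda)$, we conclude that $f(y')\le f(y)+2\eps\exp(-\lambda)\le(1+2\eps)f(y)$.

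Let $Q$ be the set of fractional coordinates of $y'$. As $y'$ is a vertex, the columns indexed by $Q$ are linearly independent in the matrix formed by the tight cut constraints and the $d+1$ equations of $T(y)$. Thus, there is $Q_0\subseteq Q$ with $|Q\setminus Q_0|\le d+1$ whose columns are independent in the tight cut constraints alone. Parallel edges have proportional columns there, so $|Q_0|\le n^2$. In Case 1, the tight cuts have weight at most $\lambda+\Delta$, and Lemma~\ref{lem:rank} applies to $Q_0$ and $t'$. In Case 2, an edge inside $V_i$ appears only in the cut constraints of $G[V_i]$. We apply Lemma~\ref{lem:rank} to each $G[V_i]$, with $2\Delta$ in place of $\lambda$, and add the weight between the parts. In both cases,
\[
\sum_{e\in Q_0}\min\{t'_e,\Delta\}\le27n\Delta .
\]
It remains to take $Q_2=\{e\in Q_0:t'_e<\Delta\}$ and $Q_1=Q\setminus Q_2$.
\end{proof}

\subsection{Rounding the unreliable edges}\label{sec:walk}
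Lemma~\ref{lem:vertex} bounds the fractional part in terms of $\sum w_ey_e$. This says little about the number of edges when the $w_e$ are small. On such edges, however, the Hessian of $f$ has a small diagonal, and by convexity it is small in many directions. We move along these directions in short steps, as in the partial coloring walks of discrepancy theory \cite{LM}. The second-order loss of each step is repaid by a slight increase of $y$.

\begin{lemma}\label{lem:walk}
Let $y\in[0,1]^E$, and let $D$ be a set of at most $n^2$ edges with $w_e\le1/4$. In polynomial time one can find $y'\in[0,1]^E$, equal to $y$ outside $D$, such that $f(y')\le(1+\eps)f(y)$,
\[
\sum_{e\in D}y'_e(1-y'_e)\le8(n+d)\quad\text{and}\quad
\sur(y')\le\sur(y)+O\Bigl(n\log n+\sum_{e\in D}w_ey_e\Bigr).
\]
\end{lemma}
\begin{proof}
For the current point $y$, define
\[
Y=\sum_{e\in D}y_e(1-y_e),\qquad W=\sum_{e\in D}w_ey_e(1-y_e),\qquad\beta=\frac{2n}Y .
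\]
We take steps as long as $Y>8(n+d)$, so that $\beta<1/4$. Let $D'$ be the set of edges $e\in D$ with $1/m\le y_e\le1-1/m$. With $g$ as in Lemma~\ref{lem:smooth}, consider the quadratic form
\[
\Psi(v)=\tfrac12v^\top\nabla^2f(y)\,v-\sum_eg_e(w_e+\beta)v_e^2,\qquad v\in\mathbb{R}^{D'}.
\]

We first show that $\Psi\le0$ on a subspace of dimension greater than $d+4$. Let $D''=\{e\in D':g_e\le\beta\}$. The edges of $D\setminus D'$ contribute at most $1$ to $Y$. By Lemma~\ref{lem:smooth}(a), the edges with $g_e>\beta$ contribute at most $n/\beta=Y/2$. Hence $|D''|/4\ge Y/2-1$. Restrict the Hessian to $D''$, and divide row and column $e$ by $\sqrt{g_e(w_e+\beta)}$. By Lemmas~\ref{lem:convex} and~\ref{lem:smooth}(a), the resulting matrix is positive semidefinite and its diagonal entries are at most $1$. At least half of its eigenvalues are therefore at most $2$. This gives a subspace of dimension at least $|D''|/2\ge Y-2>d+4$ on which $\Psi\le0$.

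Let $\gamma$ be a sufficiently small constant multiple of $\eps/(B^3m^4)$. Estimate the entries of $g$ and of the Hessian on $D'$ with error at most $\gamma^2f(y)$, obtaining $\hat g$ and $\hat\Psi$. Among the unit vectors of $T(y)$ that are supported on $D'$ and orthogonal to $\nabla Y$, $\nabla W$ and $\hat g$, let $v$ minimize $\hat\Psi$. We have imposed only $d+4$ equations on $\mathbb{R}^{D'}$, so some admissible unit vector has $\Psi\le0$. Consequently, $\Psi(v)$ and $|\langle g,v\rangle|$ are both at most $O(m\gamma^2f(y))$. The next point is
\[
y^+=y+\gamma v+\gamma^2u,\qquad\text{where }u_e=(w_e+\beta)v_e^2 .
\]
The coordinates that move stay in $[1/(2m),1]$. By Lemma~\ref{lem:smooth}(b), $f$ stays below $2f(y)$ between $y$ and $y^+$, and Taylor's formula gives
\begin{align}
f(y^+)&=f(y)-\gamma\langle g,v\rangle+\gamma^2\Psi(v)+O\bigl((\gamma Bm)^3f(y)\bigr)\notag\\
&\le\bigl(1+O((\gamma Bm)^3)\bigr)f(y).\label{eq:step}
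\end{align}

Put $\bar w=\sum_ew_ev_e^2\le1/4$. The step raises the surplus by at most
\[
\sigma=\gamma^2\|u\|_1=\gamma^2(\bar w+\beta)\le\gamma^2/2 .
\]
Adding $\gamma v$ lowers $Y$ by exactly $\gamma^2$ and $W$ by exactly $\gamma^2\bar w$. Adding $\gamma^2u$ then changes $Y$ by at most $\sigma$ and $W$ by at most $\sigma/4$. The new values $Y^+$ and $W^+$ thus satisfy
\[
\gamma^2/2\le Y-Y^+\le2\gamma^2,\qquad\gamma^2\bar w\le W-W^++\sigma/4 .
\]
In particular, there are at most $m/\gamma^2$ steps. By \eqref{eq:step}, they multiply $f$ by at most $\exp(O(\gamma B^3m^4))\le1+\eps$. Moreover, $\gamma^2\beta\le4n(Y-Y^+)/Y$, and so
\[
\tfrac34\sigma\le W-W^++4n\log(Y/Y^+).
\]
These bounds telescope. Initially, $W\le\sum_{e\in D}w_ey_e$ and $Y\le n^2$, and after any step we have $W\ge0$ and $Y\ge1$. This proves the bound on the surplus.

To work with short rational numbers, choose $1/\gamma$ integral, and take $v$ rational in the exact subspace, within distance $\gamma^2$ of a minimizer. After each step, round the coordinates in $D'$ up to multiples of $\gamma^4$. Then \eqref{eq:step} remains valid, and $Y$, $W$ and the surplus are perturbed by $O(\gamma^3)$ per step, which does not affect the conclusions.
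\end{proof}

\subsection{Obtaining an integer solution}\label{sec:integer}
The remaining fractional edges can be rounded without making any cut lighter. Up to constants, this follows from \cite[Theorem 1.8]{LZ}. We give a short deterministic proof that yields the constants of Theorem~\ref{thm:card}. It uses local search on a determinant, as is common in experimental design \cite{MSTX}.

\begin{lemma}\label{lem:spectral}
Let $y\in[0,1]^E$, let $Q$ be its set of fractional coordinates, and let $y(Q)=\sum_{e\in Q}y_e$ and $\nu=\max\{1,y(Q)\}$. In polynomial time one can find $H\subseteq Q$ with
\[
|H|\le y(Q)+n+2\sqrt{n\nu}
\]
such that $F=H\cup\{e:y_e=1\}$ satisfies $f(\one_F)\le f(y)$.
\end{lemma}
\begin{proof}
We may assume that $Q\neq\emptyset$. Let $a_e\in\mathbb{R}^V$ be a signed incidence vector of $e$, and let $\eta=\sqrt{n/\nu}$. For $H\subseteq Q$, define
\[
M(H)=\sum_{e\in Q}(\one_H(e)-y_e)\,w_e\,a_ea_e^\top .
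\]
Determinants and inverses are taken on the span of $\{a_e:e\in Q\}$, whose dimension is at most $n-1$. Start with $H=Q$, for which $M(H)$ is positive definite on this span. Writing $\tau_e=w_ea_e^\top M(H)^{-1}a_e$, repeat the following moves while possible: delete an edge $e\in H$ with $\tau_e<\eta/(1+\eta)$, or insert an edge $e\in Q\setminus H$ with $\tau_e>\eta+1/m$.

Both moves preserve positive definiteness, and they multiply the determinant by $1-\tau_e$ and $1+\tau_e$, respectively. Thus $(1+\eta)^{-|H|}\det M(H)$ never decreases, and each insertion multiplies it by at least $1+1/(m(1+\eta))$. It can grow by a factor of at most $(1+\eta)^m$, because $M(H)\preceq M(Q)$. So there are polynomially many insertions, and hence polynomially many moves.

At termination, let $\alpha^+=\sum_{e\in H}(1-y_e)$ and $\alpha^-=\sum_{e\in Q\setminus H}y_e\le\min\{\nu,m\}$. Taking the trace of $M(H)^{-1}M(H)$, we obtain
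\[
n-1\ge\sum_{e\in Q}(\one_H(e)-y_e)\tau_e\ge\frac{\eta}{1+\eta}\,\alpha^+-\eta\alpha^--1 .
\]
Therefore $|H|-y(Q)=\alpha^+-\alpha^-\le\eta\nu+n+n/\eta=n+2\sqrt{n\nu}$. Finally, every cut $S$ satisfies $c_{w\one_F}(S)-c_{wy}(S)=\one_S^\top M(H)\one_S\ge0$, so Lemma~\ref{lem:cuts} gives $f(\one_F)\le f(y)$.
\end{proof}

We can now put the four steps together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s=n+d+n\Delta/(1+w_{\min})$. Lemmas~\ref{lem:relax} and~\ref{lem:vertex} give a point $y$ with $\sur(y)\le1$ and fractional coordinates $Q_1\cup Q_2$. Let $D=\{e\in Q_2:w_e\le1/4\}$. The fractional coordinates outside $D$ have sum at most
\[
|Q_1|+\frac{27n\Delta}{\max\{w_{\min},1/4\}}=O(s).
\]
If $D\ne\emptyset$, then $w_{\min}\le1/4$, and we apply Lemma~\ref{lem:walk}, which adds $O(n\Delta)=O(s)$ to the surplus. We then raise to $1$ each coordinate in $D$ that is at least $1/2$. This adds at most $16(n+d)$ to the surplus, and the remaining fractional coordinates in $D$ have sum at most $16(n+d)$.

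Now the surplus and the sum of all fractional coordinates are both $O(s)$. Lemma~\ref{lem:spectral} yields a set $F$ with
\[
f(\one_F)\le(1+\eps)^2(1+2\eps)f^*\qquad\text{and}\qquad\min_{x\in P}\|\one_F-x\|_1=O(s).
\]
Dividing $\eps$ by a constant at the outset gives \eqref{eq:guarantee}. The function $x\mapsto\|\one_F-x\|_1$ is affine on $P$, so we can compute a vertex $x$ that minimizes it. This vertex has at most $d$ fractional coordinates, and hence differs from $\one_F$ in $O(s)$ coordinates. If $A\ge0$, then $\{e\in F:x_e=1\}$ is a feasible design.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:card}]
Apply Lemma~\ref{lem:spectral} directly to the point $y$ given by Lemmas~\ref{lem:relax} and~\ref{lem:vertex}. Inequality~\eqref{eq:guarantee} follows as before. Since $\sur(y)\le1$, we have $\sum_ey_e\le k+1$, and so $|F|\le k+1+n+2\sqrt{n\nu}$. The two bounds follow from $\nu\le k+1$ and $\nu\le27n+2+27n\Delta/w_{\min}$.
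\end{proof}

\subsection{Limits to further improvements}\label{sec:hard}
For fixed $\eps$, a cardinality constraint and failure probabilities at most $1/n$, Theorem~\ref{thm:main} uses $k+O(n)$ edges. A known hardness result for edge connectivity shows that this order is optimal, even for designs of large average degree.

\begin{proposition}\label{prop:hard}
There is a constant $c_0>0$ such that, for every fixed integer $\ell\ge2$, it is NP-hard to find a set $F$ with $|F|\le k+c_0n$ and $1-\Rel(F)\le2(1-\Rel^*)$, even if $k\ge\ell n/2$ and all edges fail with the same probability $q\le1/n$.
\end{proposition}
\begin{proof}
Gabow et al.\ \cite{GGTW} give a constant $c_1>0$ such that, for every $\ell\ge2$, it is NP-hard to approximate the smallest $\ell$-edge-connected spanning subgraph of a multigraph within a factor $1+c_1/\ell$. Given an instance, let $q=m^{-\ell}/3$. An $\ell$-edge-connected design fails with probability at most $m^\ell q^\ell=q^{\ell-1}/3$, while any other design fails with probability at least $q^{\ell-1}$. Try every budget $k\ge \ell n/2$ and keep the smallest $\ell$-edge-connected output. When $k$ is the optimal size, the set $F$ must be $\ell$-edge-connected, and $|F|\le(1+2c_0/\ell)k$. So we may take $c_0=c_1/2$.
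\end{proof}

It is natural to ask for the same guarantees for $K$-terminal reliability, the other extension proposed in \cite{BMMR}. This is not possible on multigraphs, already for two terminals.

\begin{proposition}\label{prop:two}
Fix an integer $a\ge1$. It is NP-hard to find a set of at most $k+n^a$ edges whose two-terminal reliability is at least $1-n^{-5}$ times the best one attainable with $k$ edges.
\end{proposition}
\begin{proof}
It is NP-hard to decide whether a bipartite graph $\Gamma$ contains $K_{\ell,\ell}$, where $\ell$ is part of the input \cite{GareyJohnson}. Add two terminals to $\Gamma$, and let $n\ge\ell$ be the resulting number of nodes, which we may assume is large. Join one terminal to each left node, and the other to each right node, by a bundle of $N=n^{a+7}$ parallel edges. Let every edge operate with probability $p=m^{-4}$, and set $k=2\ell N+|E(\Gamma)|$. If a design has $J$ three-edge paths between the terminals, then its reliability differs from $Jp^3$ by at most $m^4p^4=p^3$.

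Suppose that $\Gamma$ contains $K_{\ell,\ell}$, so that $J\ge\ell^2N^2$ is attainable with $k$ edges. Consider a set of edges as in the statement. Let $z_i$ be the fraction of the bundle at node $i$ that it contains, and let $s_1$ and $s_2$ be the sums of the $z_i$ over the two sides. Then
\[
s_1+s_2\le2\ell+O(n^{-5}),\qquad s_1s_2\ge\sum_{ij\in E(\Gamma)}z_iz_j\ge\ell^2-O(n^{-3}).
\]
The first inequality gives $s_1s_2\le\ell^2+O(n^{-4})$. Hence $s_1,s_2\ge\ell-o(1)$, and $z_iz_j=O(n^{-3})$ for all nonadjacent $i,j$ on opposite sides. The nodes with $z_i\ge1/(2n)$ therefore induce a complete bipartite graph with at least $\ell$ nodes on each side. Testing this node set decides the instance.
\end{proof}

When $\Gamma$ contains $K_{\ell,\ell}$, the optimal reliability of this instance is $n^{-O(1)}$. Thus, a two-terminal version of Theorem~\ref{thm:main} with $\eps=n^{-6}$ would imply $\mathrm{NP}=\mathrm{RP}$.

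\section{Conclusions and open questions}\label{sec:conclusions}
In logarithmic weights, all-terminal reliability optimization has a convex relaxation on every graph. The relaxation can be solved in polynomial time, and it can be rounded with an additive error that is nearly linear in the number of nodes and linear in the number of side constraints. This error does not depend on the budget, on the number of candidate links, or on how small the optimal probability of failure is.

These bounds are not informative when the candidate graph is very sparse, as simple series-parallel graphs are, and there the exact approach of \cite{BMMR} remains the appropriate one. Our running time is also a polynomial of large degree, and we have not tested the algorithm computationally. It would be interesting to use the tangent planes of $f$, which are globally valid, as cutting planes in an exact solver.

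The main question left open is whether $O(n+d)$ additional edges suffice for all failure probabilities. For a cardinality constraint and fixed $\eps$, the remaining gap is a factor $O(\log n)$ in general, and a factor $O(\sqrt{\log n})$ when the failure probabilities are bounded away from $1$.

\end{document}
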